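# Replication Needed for Exact Equilibrium with Non-Preemptive Loads of Two Durations

Claude

*Autonomous unpublished manuscript*

**Abstract**—A market of non-preemptive loads supplied by renewable and thermal generation is studied. Dahlin and Jain showed that its convex relaxation becomes exact when every load is replicated infinitely often. We determine how much replication is needed in *level* markets. These have unit demand rates, service windows, integer renewable output, and a relaxed optimum which serves every load in its window using one unit of thermal output per slot. With a single duration, a level market has a competitive equilibrium without replication. With any two distinct durations, we show that every nonempty rational polytope in standard form occurs as the set of optimal start profiles, up to an affine bijection which preserves integrality. Consequently, the replication factors at which an equilibrium exists can form any nonempty set closed under addition. For horizons of at most $T$ slots, the least such factor is $2^{\Theta(T)}$ in the worst case, and the least factor which works for all level markets at once is $2^{2^{\Theta(T)}}$. The lower bounds hold with $O(T)$ load types and bounded renewable output. All results concern exact equilibrium.

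**Index Terms**—Power system economics, non-preemptive loads, competitive equilibrium, replica economies.

## I. Introduction

Grid operators increasingly rely on flexible demand to follow renewable supply. Much of this demand is *non-preemptive*: an appliance cycle or charging session can be moved, but must run to completion once begun. Such loads are indivisible, and prices which clear a market for them need not exist.

Dahlin and Jain [1] address this by relaxing the start decisions and deriving prices from the relaxed problem. They justify the relaxation through *replication*, which replaces each load by $N$ copies of size $1/N$. Their Theorem 4 shows that the relaxed schedule is optimal for indivisible loads when $N=\infty$. This raises several questions. Can $\infty$ be replaced by a finite number, and how large must it be? If the market clears at one size, does it clear at all larger sizes? Do time windows and short durations simplify the relaxed solutions?

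Approximate versions of these questions have favorable answers. A fluid relaxation for non-preemptive loads is shown to be asymptotically optimal in [2]. More generally, the Shapley–Folkman lemma gives approximate equilibria and small duality gaps in large economies [3], [4], with sharper estimates for smooth costs in [5].

Exact equilibrium requires a duality gap of zero [6]. Hübner [7] finds that this often occurs in the European day-ahead auction, and explains the finding by the prevalence of convex bids. When all participants are indivisible, Kaneko and Wooders [8] show that a partitioning game has a nonempty core at every multiple of some replication factor. Such arguments clear the denominators of a linear program. They leave open how large the denominators are in a particular market.

Two works are nearest to ours in method. De Loera and Onn [9] represent every rational polytope as a three-way transportation polytope while preserving integer points, and we borrow their notion of universality. Elffers and de Weerdt [10] prove that single machine scheduling with two non-unit lengths is NP-complete, whereas lengths $\{1,p\}$ are tractable on one machine [11]. Their reduction uses nested windows together with bins holding one long and one short job. The exchange block below is a fractional version of that bin. Our additional ingredient is a block which enforces addition on *fractional* schedules, for every pair of durations, including one and two. We know of no earlier universality theorem or replication lower bound for this model.

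### A. Statement of Contributions

Incommensurate data can prevent exact clearing for reasons unrelated to preemption. We therefore work with level markets (Definition 1), which have integer demand and supply data and a constant relaxed price. For any two fixed distinct durations, we prove the following.

- The optimal start profiles of the relaxed problem can form any nonempty rational polytope in standard form (Theorem 3).
- The sets of replication factors at which a level market clears are exactly the nonempty sets of positive integers closed under addition (Theorem 8).
- For level markets, $N=\infty$ in [1] can be replaced by a finite number. In the worst case this number is exponential in the horizon if it may depend on the market, and doubly exponential otherwise (Theorem 9).
- Changing the window of one load out of $M$ can force a constant fraction of all loads to move, on a horizon of $O(\log M)$ slots (Theorem 10).

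## II. Problem Formulation

### A. Market Entities

We use the single bus model of [1], with slots $1,\dots,T$. The renewable output is $g_t$. Thermal output $q_t\ge0$ costs $c(q_t)$, where $c$ is any fixed strictly convex, increasing and differentiable function.

Load $i\in\{1,\dots,M\}$ draws one unit of power for $\tau_i$ consecutive slots and has utility $U$ for service. Starting at $s\in\{1,\dots,T-\tau_i+1\}$ causes disutility $D_{is}$. Each load has a *window* $W_i$, an interval of start times such that $D_{is}=0$ on $W_i$ and $D_{is}>0$ elsewhere. Once the status variables of [1] are eliminated, the quadratic disutilities of its case study have this form. Starts too late to finish earn no utility in [1], and we omit them.

### B. The Social Planner's Problem

Let $x_{is}$ be the fraction of load $i$ started at $s$. Demand at slot $t$ is $d_t(x)=\sum_i\sum_{s\le t<s+\tau_i}x_{is}$. The relaxed problem is

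$$
\begin{aligned}
\text{(SPP-R)}\quad\min_{x,q\ge0}\quad&\sum_tc(q_t)+\sum_{i,s}(D_{is}-U)x_{is}\\
\text{s.t.}\quad&\sum_sx_{is}\le1\quad\forall i,\qquad d_t(x)\le g_t+q_t\quad\forall t.
\end{aligned}
$$

Under $N$-fold replication, each load becomes $N$ indivisible copies with demand, utility and disutility divided by $N$. The planner's problem SPP($N$) is then (SPP-R) with the added constraint $x_{is}\in\frac1N\mathbb Z$. The *start profile* of $x$ is the vector with entries $X_{\tau,s}=\sum_{i:\tau_i=\tau}x_{is}$.

**Definition 1** (Level Market). A fractional schedule is *level* if it serves every load fully within its window and has $d_t(x)=g_t+1$ for all $t$. A market is *level* if it has a level schedule, each $g_t$ is a positive integer, and $U>c'(1)\max_i\tau_i$.

## III. Convex Relaxation and Market Clearing

The activation price in [1, Theorem 1] has an energy part and a flexibility part. The flexibility payments refund the latter, so the net bill of a load is the sum of the prices of its slots, times its demand rate. We state equilibrium in these net terms.

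**Definition 2** (Competitive Equilibrium). An equilibrium of the $N$-fold market is a feasible point $(x,q)$ of SPP($N$) together with prices $\lambda\in\mathbb R^T_+$ such that:

1. each copy of load $i$ takes a best option, where starting at $s$ is worth $(U-D_{is}-\sum_{t=s}^{s+\tau_i-1}\lambda_t)/N$ and going unserved is worth zero;
2. each $q_t$ maximizes $\lambda_tq-c(q)$ over $q\ge0$;
3. $d_t(x)=g_t+q_t$ whenever $\lambda_t>0$.

The *clearing set* $\mathcal S$ consists of those $N\ge1$ for which an equilibrium exists.

The next two results apply standard duality and integrality arguments; compare [6], [8].

**Lemma 1.** *In a level market, the optimal schedules of (SPP-R) are the level schedules, and every equilibrium schedule is level. The following are equivalent: (i) $N\in\mathcal S$; (ii) SPP($N$) and (SPP-R) have the same value; (iii) some level schedule has a start profile with entries in $\frac1N\mathbb Z$.*

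*Proof:* For any $\lambda$, the objective plus the constant $\sum_t\lambda_tg_t$ equals

$$
\sum_t\big(c(q_t)-\lambda_tq_t\big)+\sum_t\lambda_t\big(g_t+q_t-d_t(x)\big)+\sum_{i,s}\Big(D_{is}-U+\sum_{t=s}^{s+\tau_i-1}\lambda_t\Big)x_{is}.
$$

An equilibrium minimizes each of the three sums over the feasible set of (SPP-R). It is therefore optimal, and (i) implies (ii).

Now take $\lambda_t=c'(1)>0$. The three sums are simultaneously minimal exactly when $q_t=1$ for all $t$ and $x$ is level. This identifies the optimal schedules and shows that (ii) implies (iii).

Given (iii), assigning copies to starts within their windows is a feasible transportation problem with integer margins. It has an integer solution, which is an equilibrium at the constant price $c'(1)$. ∎

**Proposition 2.** *The clearing set of a level market is closed under addition and contains a number at most $2^T$. If all durations are equal, it contains every positive integer.*

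*Proof:* If $x$ and $x'$ are level schedules for $N$ and $N'$ copies, then $(Nx+N'x')/(N+N')$ is one for $N+N'$ copies.

Level schedules form a polytope in the nonnegative variables $x_{is}$, $s\in W_i$. Its equations are $\sum_sx_{is}=1$ and $T$ equations prescribing the integers $d_t-d_{t-1}$, where $d_0=0$. In the latter, $x_{is}$ has column $\delta_s-\delta_{s+\tau_i}$, where $\delta_t$ is a unit vector and $\delta_{T+1}=0$. These columns form a totally unimodular matrix.

At a vertex, discard the zero variables and eliminate one positive variable per load. The remaining $k\le T$ variables solve a nonsingular $k\times k$ integer system. Each of its columns is a difference of two of the columns above, restricted to $k$ rows. By multilinearity, its determinant $\Delta$ satisfies $|\Delta|\le2^k$, where $\Delta=1$ if $k=0$. Cramer's rule and Lemma 1 give $|\Delta|\in\mathcal S$.

With a single duration $\tau$, the recursion $X_{\tau,t}=d_t-d_{t-1}+X_{\tau,t-\tau}$ makes the start profile integral. ∎

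## IV. Universality of the Relaxed Problem

Fix durations $a<b$, called *short* and *long*. From here on, implied constants depend only on $a$ and $b$.

**Theorem 3.** *Let $P=\{w\in\mathbb R^n_+:Aw=r\}$ be nonempty and bounded, with $A$ and $r$ integral. There is a level market with durations in $\{a,b\}$ whose optimal start profiles are in affine bijection with $P$. Both the bijection and its inverse are given by affine maps with integer coefficients. The horizon is polynomial in the binary size of $(A,r)$, and $g_t$ is constant outside the first and last $b-1$ slots.*

In all our constructions we may assume $\gcd(a,b)=1$. To see this, take a level market and replace each slot by $k$ slots with the same renewable output. Multiply the durations and $U$ by $k$, and move each window endpoint $s$ to $k(s-1)+1$. Suppose a level schedule of the new market used a start not of this form. At the earliest such start $t$, demand would rise, since no load finishes in slot $t-1$. This contradicts $g_t=g_{t-1}$. The level schedules of the two markets therefore correspond exactly.

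The proof treats the nested windows of each duration as a stack of real numbers. As in the classical simulation from automata theory, two stacks form a tape. We use this tape to check linear equations.

### A. From Equations to Markets

A *start* is a pair $e=(\tau,s)$ with $\tau\in\{a,b\}$ and $1\le s\le T-\tau+1$. Give the slots auxiliary weights $\mu_t$, and let $\mu(e)$ be the total weight of the slots covered by $e$.

A *class* $C$ is a nonempty set of starts of one duration and one weight $\mu(C)$, such that every other start of that duration lying between two members is strictly heavier. In particular, any single start is a class.

A *layout* consists of slot weights, a partition of the starts into classes, a set of *marked* starts, and integer *offsets* $\kappa_C$ with $\sum_C\kappa_C\mu(C)=0$. Its *solutions* are the real vectors $\xi$ satisfying

$$\sum_{e\text{ covers }t}\xi_e=0\quad\forall t,\tag{1}$$

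$$\sum_{e\in C}\xi_e=\kappa_C\quad\forall C,\tag{2}$$

$$\xi_e\ge0\quad\text{for marked }e.\tag{3}$$

**Lemma 4.** *Suppose a layout with $T\ge b$ has a solution, and all its solutions satisfy $\|\xi\|_\infty\le K$ for an integer $K\ge1$. Then some level market has as its optimal start profiles exactly the vectors $K\mathbf1+\xi$, with $\xi$ a solution. It has $O(KT)$ loads. Its renewable output is at most $K(a+b)$ and is constant outside the first and last $b-1$ slots.*

*Proof:* For each class $C$, create

$$n_C=\kappa_C+K\cdot\#\{\text{unmarked members of }C\}$$

loads whose window runs from the first member of $C$ to the last. For each marked start, create $K$ further loads whose window is that start alone. Let $g_t+1$ be $K$ times the number of starts covering $t$, which is at least two. Take $U>b\,c'(1)$.

Given a solution $\xi$, assign the amount $K+\xi_e$ to each unmarked $e$ and $\xi_e$ to each marked $e$. These amounts are nonnegative and sum to $n_C$ over $C$. Thus $n_C\ge0$, and spreading the loads of $C$ according to these amounts gives a level schedule with profile $K\mathbf1+\xi$.

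Conversely, write the profile of a level schedule as $K\mathbf1+\xi$. Then (1) holds, so the total weight of the starts used is $K\sum_e\mu(e)$. The sum over all loads of the least weight available in their windows is

$$\sum_C(\kappa_C+K|C|)\mu(C)=K\sum_e\mu(e).$$

Hence each load uses only the lightest starts in its window. For the $n_C$ loads of $C$, these are the members of $C$. This gives (2) and (3), and Lemma 1 completes the proof. ∎

### B. Nested Windows as Stacks

Fix one duration and designate some of its starts $e_1,\dots,e_m$, in time order, as *ports*. Suppose that $\mu(e_j)=\mu(e_1)+h_j$, where the *heights* $h_j$ are nonnegative integers with $h_1=h_m=0$ and $|h_{j+1}-h_j|\le1$. Suppose also that

$$\text{each start between consecutive ports is heavier than the lighter of the two.}\tag{4}$$

Put two ports in the same *group* when they have equal heights and no port between them is lower. By (4), every group is a class.

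Let $F_j=\xi_{e_1}+\dots+\xi_{e_j}$, and call the position between $e_j$ and $e_{j+1}$ *gap $j$*. Read the gaps in order while maintaining a stack. If the height rises at gap $j$, push $F_j$. If it falls, pop an entry, and call the pop *matched* if this entry equals $F_j$.

A gap with $h_{j+1}\ge h_j\ge1$ may carry a *cut* of integer value $\kappa$. The cuts split the groups into consecutive parts, a cut at gap $j$ splitting the group of $e_j$ just after $e_j$. The parts are again classes. Starting from zero offsets, each cut adds $-\kappa$ to the offset of the part just before it and $\kappa$ to that of the part just after it. This keeps $\sum_C\kappa_C\mu(C)=0$.

**Lemma 5.** *Assume $F_m=0$. Equations (2) hold for the port classes if and only if every pop is matched and, on reaching each cut of value $\kappa$ at gap $j$, the top of the stack equals $F_j+\kappa$.*

*Proof:* The offsets telescope. Thus (2) says that each group sums to zero, and that its members up to each cut sum to $-\kappa$.

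A group of positive height begins after a push at some gap $i$, and ends at the gap $k$ where that entry is popped. The ports $e_{i+1},\dots,e_k$ consist of this group and of entire higher groups, and their sum is $F_k-F_i$. By downward induction on height, all groups of positive height sum to zero exactly when all pops are matched. The group of height zero then sums to $F_m=0$.

For a cut at gap $j$ in the group beginning after gap $i$, the members up to $e_j$ likewise sum to $F_j-F_i$. At that point $F_i$ is the top of the stack. ∎

### C. Blocks

Our layouts are sequences of *blocks* of consecutive slots. Between adjacent blocks lies one *separator* slot, heavier than every port. All weights are nonnegative. Starts covering a separator are singleton classes with zero offset, so $\xi$ vanishes on them and (1) splits by block. Within a block, starts other than ports lie in *internal* classes with zero offset. These are singletons unless stated otherwise.

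Let $B$ be one more than the number of blocks. On entering a block, put

$$\alpha=1+\text{height of the short stack},\qquad\beta=(b+1)B+\text{height of the long stack}.$$

Each block changes the short height by at most one, so short ports weigh at most $B$. Note that $\beta/b>B$ and $(\beta-\alpha)/(b-a)>B$. Slots are numbered from 1 within each block.

*1) Null block:* There are $b$ slots of weight $\beta/b$. The only long start is a port.

*2) Exchange block:* There are $a+b$ slots. Slot $a$ weighs $\alpha$, slots $a+1,\dots,b$ each weigh $(\beta-\alpha)/(b-a)$, and slot $b+1$ weighs $\alpha\pm1$. The rest weigh zero. The block is *rising* or *falling* according to the sign. The long ports start at $1$ and $a+1$, and weigh $\beta$ and $\beta\pm1$. The short ports start at $1$ and $b+1$, and weigh $\alpha$ and $\alpha\pm1$.

*3) Rising sum block, $b\ge3$:* There are two halves of $a+b-1$ slots each. Slots in the first half weigh $\beta/b$, and slots in the second weigh $\beta/b+1$. Every long start is a port. The short starts contained in the first half form one internal class, and those contained in the second half form another.

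*4) Rising sum block, $(a,b)=(1,2)$:* There are ten slots, weighted as follows.

| $t$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|
| slot weight minus $\beta/2$ | 0 | 0 | 1 | 1 | 2 | 2 | 4 | 1 | 3 | 0 |
| long start weight minus $\beta$ | 0 | 1 | 2 | 3 | 4 | 6 | 5 | 4 | 3 | |

The long starts $1,2,3,4,9$ are ports. The long starts $\{5,8\}$ form an internal class, as do the short starts $\{1,2,10\}$, $\{3,4,8\}$ and $\{5,6\}$.

A *falling* sum block is the time reversal of a rising one, with $\beta$ taken at its lower end. Adjacent blocks meet at equal heights, except that the long height may change by one between two null blocks.

Condition (4) holds for short starts because every short start other than a port covers a slot heavier than $B$. A long start other than a port falls into one of three cases. It covers a separator, or it covers slots $a,\dots,b+1$ of an exchange block and so weighs more than $\beta$, or it is one of starts $5,\dots,8$ in the table. In each case (4) holds.

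A *block solution* satisfies (1) on the block and (2) on its internal classes. Let $\ell=\max\{b,3\}$.

**Lemma 6.** *In every block solution, the ports of each duration sum to zero. A null block has only the zero solution. The solutions of the other blocks correspond bijectively to the following data, and are fixed integer linear functions of them.*

1. *A rising exchange block pushes an arbitrary $v\in\mathbb R$ on the long stack and $-v$ on the short stack.*
2. *A rising sum block pushes on the long stack any $\ell$ real numbers with sum zero.*

*The falling blocks make matched pops of the same sets of tuples.*

*Proof:* See the Appendix. ∎

In particular, the sums $F_j$ vanish between blocks and at the last port, so Lemma 5 applies. A change of height between two null blocks pushes or pops a zero.

### D. Checking Linear Equations

An *elementary system* is a list of constraints of the forms

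$$u=\kappa\ \ (\kappa\in\mathbb Z),\qquad u\ge0,\qquad u+u''=2u',$$

where the three variables in the last form are distinct. A variable is *active* from the first to the last constraint in which it occurs.

**Lemma 7.** *Consider an elementary system with $m$ constraints and at most $\omega$ variables active at a time. There is a layout with $O(m\omega^2)$ slots whose solutions $\xi$ are in bijection with the solutions $\mathbf u$ of the system. The maps in both directions are linear with integer coefficients, and $\|\xi\|_\infty=O(\|\mathbf u\|_\infty)$.*

*Proof:* Write the short stack from bottom to top, then a bar, then the long stack from top to bottom. Call this word the *tape*. Showing only the entries next to the bar, the blocks provide the operations

$$(\,\mid\,)\ \rightleftarrows\ (-v\mid v),\qquad\quad(\,\mid\,)\ \rightleftarrows\ (\,\mid v_1,\dots,v_j)\quad\text{with }\textstyle\sum_iv_i=0,\ \ 1\le j\le3.$$

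From left to right, an operation creates arbitrary entries of the stated form. From right to left, it removes entries and requires them to have that form.

The first operation is an exchange block. The case $j=1$ of the second uses two null blocks. For $j=2,3$, use a rising sum block and remove $\ell-j$ zeros, or create $\ell-j$ zeros and use a falling sum block.

Any sequence of these operations which begins and ends with the empty tape defines a layout. By Lemmas 5 and 6, its solutions correspond bijectively to the choices of created entries which satisfy all removals, cuts and marks.

*Moving the bar.* The steps

$$(\,\mid v)\to(v\mid-v,v)\to(v\mid\,)\tag{5}$$

move the bar right, since the removal forces the created entries to be as shown. The reverse steps move it left.

*Testing entries.* Three tests are available.

- To require $v=\kappa$ in $(\,\mid v)$, place a cut of value $\kappa$ between two null blocks of equal height.
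- To require $v\ge0$, perform (5) and mark the second long port of its exchange block. The value of $\xi$ there is $v$.
- To require $v_1=v_2$ in $(v_1\mid v_2)$, pass to $(v_1,-v\mid v,v_2)$ with a cut of value zero between the long ports of the exchange block. This forces $v=v_2$. Move left twice and remove $(v_1,-v)$, which forces $v=v_1$ and restores the entries.

*Registers.* Represent a list $(0,\rho_1,\dots,\rho_k,0)$ of *registers* by the tape of its consecutive differences. The list $(0,0)$ is a single zero entry, which we create first and remove last. The steps

$$(\,\mid v)\to(\,\mid v_1,v_2,v_3,v)\to(v_1,v_2\mid v_3,v)\to(v_1,v_2\mid\,)$$

replace $v$ by any two numbers with sum $v$. This inserts a register of arbitrary value, and the reverse steps delete a register. The tests above require, respectively, that two neighbors differ by $\kappa$, that they are in nondecreasing order, and that a register is the mean of its neighbors.

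*Swapping registers.* Adjacent registers $\rho,\rho'$ are swapped by the insertions and deletions

$$(\rho,\rho')\to(\sigma,\rho,\rho')\to(\sigma,\rho)\to(\rho'',\tilde\rho,\sigma,\rho)\to(\rho'',\tilde\rho,\rho)\to(\rho'',\rho).$$

We test $\sigma+\rho'=2\rho$ in the second list, $\rho''+\sigma=2\tilde\rho$ in the fourth, and $\tilde\rho=\rho$ in the fifth. The tests have the unique solution $\sigma=2\rho-\rho'$, $\tilde\rho=\rho$, $\rho''=\rho'$.

*The system.* Process the constraints in order. Insert a register for each variable when it becomes active, and delete it after its last constraint. For each constraint, swap its variables into the positions following the initial zero, and apply the corresponding test. This takes $O(\omega)$ swaps and $O(\omega^2)$ blocks, including moves of the bar.

The values of the variables determine all created entries, and the requirements hold exactly when these values solve the system. Every entry is an integer combination of $O(1)$ variables with bounded coefficients. By Lemma 6, so is every $\xi_e$. Conversely, each variable is a sum of tape entries, and each entry is a sum of coordinates of $\xi$. ∎

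*Proof of Theorem 3:* Begin with the constraints $w_j\ge0$ and a variable $o$ constrained by $o=0$. A new variable $u'=2u$ is defined by $o+u'=2u$, and $u'=-u$ is defined by $u+u'=2o$. The sum of two variables is obtained by doubling both and taking the mean of the results.

Using binary expansions, compute each entry of $Aw$ in this way, and require it to equal the corresponding entry of $r$. The resulting elementary system has polynomially many constraints. Its solution set is the graph over $P$ of an integer linear map, so it is nonempty and bounded. Lemmas 7 and 4 give the market. ∎

## V. Replicated Economies

An affine map with integer coefficients sends vectors with entries in $\frac1N\mathbb Z$ to vectors of the same kind. By Lemma 1, the market of Theorem 3 therefore has

$$\mathcal S=\{N\ge1:\ P\cap\tfrac1N\mathbb Z^n\ne\emptyset\}.\tag{6}$$

We first show that closure under addition is the only general law governing these nonempty sets.

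**Theorem 8.** *A set of positive integers is the clearing set of a level market with durations in $\{a,b\}$ if and only if it is nonempty and closed under addition.*

*Proof:* Necessity follows from Proposition 2. Conversely, such a set has finitely many generators $k_1,\dots,k_n$: take its least member in each residue class that it meets, modulo its minimum. Apply Theorem 3 to $P=\{w\ge0:\sum_jk_jw_j=1\}$. By (6), the market clears exactly when $N$ is a nonnegative integer combination of the $k_j$. ∎

For example, some market of one-slot and two-slot loads clears for $N=3,5,6$ and all $N\ge8$, and for no other $N$. Increasing the replication factor can thus destroy an equilibrium.

Now consider all level markets with durations in $\{a,b\}$ and horizon at most $T$. Let $N_{\rm each}(T)$ be the largest value of $\min\mathcal S$ among them. Let $N_{\rm all}(T)$ be the least $N$ at which all of them clear. The latter is the least number that can replace $\infty$ in [1, Theorem 4] for this whole class, in the sense of Lemma 1(ii).

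**Theorem 9.** *There is $\gamma>0$, depending only on $a$ and $b$, such that for all sufficiently large $T$,*

$$2^{\gamma T}\le N_{\rm each}(T)\le2^T,\qquad\quad2^{2^{\gamma T}}\le N_{\rm all}(T)\le2^{T2^T}.$$

*Both lower bounds hold already for markets with $O(T)$ loads, $g_t=O(1)$, and a unique optimal start profile.*

*Proof:* Proposition 2 gives $N_{\rm each}(T)\le2^T$. It also shows that every clearing set contains $(2^T)!$, which is at most $2^{T2^T}$.

For an integer $k\ge1$, encode $kw=1$ by Horner's rule. Start from $u=w$, replace $u$ by $2u$ or $2u+w$ for each further binary digit of $k$, and finally require $u=1$. Written as in the proof of Theorem 3, this is an elementary system with $O(\log 2k)$ constraints and $O(1)$ active variables. Its unique solution has $w=1/k$, and every variable is an integer multiple of $w$ lying in $[0,2]$.

Lemmas 7 and 4 therefore apply with $K=O(1)$. The resulting market has at most $C\log_2(2k)$ slots for a constant $C$, has $O(\log 2k)$ loads, and has bounded renewable output. As in (6), it clears exactly when $k$ divides $N$.

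Every $k\le m:=\lfloor2^{T/C-1}\rfloor$ is thus realized within horizon $T$. It follows that $N_{\rm each}(T)\ge m$, and that $N_{\rm all}(T)$ is a multiple of $\operatorname{lcm}(1,\dots,m)$. By [12], $\operatorname{lcm}(1,\dots,m)\ge2^m$ for $m\ge7$. Any $\gamma\in(0,1/C)$ gives the claim. ∎

Replication is motivated in [1] by the vanishing influence of an individual on prices. The same construction shows that an individual's influence on the schedule can remain large.

**Theorem 10.** *For every $n\ge1$ there are two level markets with durations in $\{a,b\}$, $O(n)$ slots and $M\ge2^n$ loads, which differ only in the window of one load. Both clear without replication at the constant price $c'(1)$. Any two equilibrium schedules with $N=1$, one from each market, give different start times to $\Omega(M)$ loads.*

*Proof:* For $\kappa\in\{0,1\}$, take the elementary system

$$o=0,\qquad u_0=\kappa,\qquad o+u_{j+1}=2u_j\quad(0\le j<n),$$

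followed by $n$ copies of the constraint $u_n\ge0$. Its unique solution is $u_j=2^j\kappa$. Apply Lemmas 7 and 4 with the same $K=O(2^n)$ in both cases. The horizon is $O(n)$, and $M=O(n2^n)$.

The two layouts differ only in the value of one cut. Changing this value transfers one load between two classes of the same duration, that is, it changes one window. Both solutions are integral, so both markets clear at $N=1$ by Lemma 1.

Each of the $n$ tests $u_n\ge0$ has its own marked start, at which the unique optimal profile equals $K+2^n\kappa$. Hence at least $n2^n$ loads start at different times in the two schedules. ∎

## VI. Conclusion

We have determined the order of the replication needed for exact equilibrium in level markets of non-preemptive loads. One duration requires none. Any two durations make the relaxed problem universal, so that the factor needed is exponential in the horizon for the worst single market, and doubly exponential for the whole class. This occurs with unit demand rates, ordinary service windows and a constant equilibrium price.

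These are worst case results about exact clearing, and they are consistent with the small welfare gaps guaranteed by [3]–[5]. The constant $\gamma$ from our construction is small, so Theorem 9 gives no useful numerical bound for a 96-slot day. Finding the best exponent remains open. Our construction also relies on long nested windows, and it would be useful to characterize the clearing sets that arise when window lengths are bounded or drawn at random.

## Appendix: Proof of Lemma 6

*Null block.* All short starts are internal singletons, so (1) forces the value at the port to be zero.

*Exchange block.* Only the four ports can carry nonzero values. Slots $1,\dots,a$ are covered by the first long port and the first short port. Slots $a+1,\dots,b$ are covered by the two long ports. The remaining slots are covered by the second long port and the second short port. Hence (1) holds exactly when the long ports carry $(v,-v)$ and the short ports carry $(-v,v)$ for some $v$. This covers both the rising and the falling block.

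*Rising sum block, $b\ge3$.* Put $m=a+b-1$. The long starts are $1,\dots,m+a$ and the short starts are $1,\dots,m+b$. Let $F(s)$ and $G(s)$ be the sums of $\xi$ over the first $s$ long and short starts, respectively. The long weight rises by one after each of the starts $a,\dots,m$ and is otherwise constant. The block therefore pushes the $b$ numbers $F(a),\dots,F(m)$.

Write $[k](y)=1+y+\dots+y^{k-1}$. Equation (1) reads

$$[b](y)\sum_s\xi_{b,s}\,y^s+[a](y)\sum_s\xi_{a,s}\,y^s=0.$$

Since $\gcd(a,b)=1$, the polynomials $[a]$ and $[b]$ are coprime. The solutions are thus

$$\sum_s\xi_{b,s}\,y^s=[a](y)V(y),\qquad\sum_s\xi_{a,s}\,y^s=-[b](y)V(y),$$

where $V(y)=\sum_{s=1}^{m+1}V_sy^s$ is arbitrary. With $Z(s)=\sum_{j\le s}V_j$, we obtain

$$F(s)=\sum_{j=0}^{a-1}Z(s-j),\qquad G(s)=-\sum_{j=0}^{b-1}Z(s-j).$$

The internal classes are $\{1,\dots,b\}$, the singletons $b+1,\dots,m$, and $\{m+1,\dots,m+b\}$. Their equations are equivalent to

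$$G(b)=\dots=G(m)=0,\qquad G(m+b)=0.$$

The last equation says $Z(m+1)=0$. It gives $F(m+a)=aZ(m+1)=0$, so the ports sum to zero. The other equations say that $Z(1),\dots,Z(m)$ extends to a $b$-periodic sequence $\bar Z$ whose sum over a period is zero.

Let $R$ be the shift, $(R\bar Z)(s)=\bar Z(s-1)$. The pushed numbers form one period of $[a](R)\bar Z$. Choose $a'\ge1$ with $aa'\equiv1\pmod b$. On $b$-periodic sequences with zero sum, any $b$ consecutive powers of $R$ add to zero. On this space we therefore have

$$[a'](R^a)\,[a](R)=[aa'](R)=I.$$

Thus every $b$-tuple with sum zero is pushed by exactly one block solution, and that solution is an integer linear function of the tuple.

*Rising sum block, $(a,b)=(1,2)$.* Write $\xi_s$ for the value at long start $s$, with $\xi_0=\xi_{10}=0$. By (1), the value at short start $t$ is $-\xi_{t-1}-\xi_t$. The internal class equations become

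$$\xi_6=\xi_7=0,\qquad\xi_8+\xi_9=0,\qquad\xi_5+\xi_8=0,\qquad\xi_4+2\xi_5=0,$$

$$2\xi_1+\xi_2+\xi_9=0,\qquad\xi_2+2\xi_3+\xi_4+\xi_8=0.$$

The block pushes $F_1=\xi_1$, $F_2=\xi_1+\xi_2$ and $F_3=\xi_1+\xi_2+\xi_3$. Put $\sigma=F_1+F_2$. Besides $\xi_6=\xi_7=0$, the equations other than the last are equivalent to

$$(\xi_4,\xi_5,\xi_8,\xi_9)=(2\sigma,-\sigma,\sigma,-\sigma).$$

The last equation then reads $2(F_1+F_2+F_3)=0$. So the solutions correspond to the triples with sum zero and depend on them with integer coefficients. The ports sum to $F_3+\xi_4+\xi_9=F_3+\sigma=0$.

*Falling sum blocks.* The ports of a rising block sum to zero. Time reversal therefore negates their partial sums and reverses their order, and it turns each push into a pop. Negation and reversal preserve the set of tuples with sum zero, which proves the claim. ∎
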